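# Necessary and sufficient conditions for the convergence of importance sampling with transformed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear importance sampling modifies the importance weights before normalizing them. Koblents and Míguez proved that it converges almost surely when the weights and the integrand are bounded and only a vanishing fraction of the weights is modified. We characterize, for every $p\in[1,\infty]$, the transformations that converge whenever the weights have a finite moment of order $p$. The conditions are deterministic and apply to two families. The first consists of arbitrary modifications of the largest weights. The second consists of subadditive maps, which may alter all the weights and include tempering and soft clipping. Convergence holds for stationary ergodic samples and unbiased random weights. For the first family we also characterize convergence for all integrable functions.

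As an example, the $M_T=o(M)$ largest of $M$ weights can be replaced by arbitrary values not exceeding the $r$-th largest if, and only if, $M_T=O(r^{1/p}M^{1-1/p})$. As a second example, the critical moment for Pareto smoothing is $p=2$. Below it the method can be inconsistent, even for independent weights with an asymptotically Pareto tail.

## 1 Introduction

Importance sampling (IS) becomes unreliable when a few samples carry most of the weight. The nonlinear population Monte Carlo scheme of Koblents and Míguez [1] counters this by transforming the weights, for instance by tempering or clipping them. The transformed weights no longer represent the target exactly, so convergence has to be proved anew.

The main theorem of [1] does so for independent samples, a bounded weight function and a bounded integrand. It allows the $M_T$ largest weights to be replaced by arbitrary bounded values, provided that $M_T/M\to0$. Later work obtained error rates and admitted approximate weights [2, 3]. In particular, [3] gives the almost sure rate $M^{-1/2+\epsilon}$ for hard clipping with $M_T\le\sqrt M$, still for bounded weights.

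Transformations are most needed when the weights are unbounded. In that case the available results concern particular rules: truncation [4], adaptive winsorization [5], tempering [6], and winsorized or Pareto smoothed weights [7]. Several choices of the clipping value are compared in [8]. The convergence conditions in these works are sufficient ones. We know of no earlier characterization of the transformations that converge.

Here we give two such characterizations. Theorem 1 treats the class of [1] without bounds on the weights, and contains the theorem of [1] as the case in which our condition is vacuous. Theorem 2 treats subadditive maps, among them all three transformations proposed in [1]. It also shows that, for these maps, convergence in probability on independent samples forces almost sure convergence on all stationary ergodic samples.

Several classical ideas are used. The conditions of Theorem 2 are modeled on the Silverman–Toeplitz theorem [9], and their sufficiency is a sandwich argument in the manner of Korovkin. For linear functions of order statistics, related strong laws are due to van Zwet [10] and, for ergodic sequences, to Aaronson et al. [11]. Our necessity proofs use gliding humps and Rokhlin towers [12], both standard sources of counterexamples.

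Sections 2 and 3 fix the notation and the problem, and Section 4 defines the two families. Section 5 contains the theorems, which Sections 6 and 7 apply. Section 8 concludes, and the longer proofs are in the appendices.

## 2 Notation

- $(f,\mu)$ is the integral of $f$ with respect to $\mu$, and $|A|$ is the Lebesgue measure of $A$. All functions are Borel.
- $D_M=\{v\in\mathbb R^M: v_1\ge\dots\ge v_M\ge0\}$, and $\mathbf 1$ is the vector of ones. Inequalities, maxima, absolute values and positive parts of vectors are taken entrywise.
- Norms are normalized: $\|v\|_p=(M^{-1}\sum_j|v_j|^p)^{1/p}$ and $\|v\|_\infty=\max_j|v_j|$. These are the $L^p(0,1)$ norms of the *step function* $v(s)=v_{\lceil sM\rceil}$.
- For $a>0$ and $s\in(0,1]$, the *flat vector* $e^M(a,s)\in D_M$ has $\lfloor sM\rfloor$ entries equal to $a$, followed by zeros.
- We write $m$ for the number $M_T$ of clipped weights. It depends on $M$, and $1\le m<M$.
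- Limits are taken as $M\to\infty$ unless stated otherwise, and $o_P(1)$ is a term that vanishes in probability.

## 3 Problem Statement

A *sampler* for a probability distribution $\pi$ on $\mathbb R^K$ is a stationary ergodic sequence $(\theta^{(i)},w^{(i)})_{i\ge1}$ with $w^{(i)}\ge0$, such that
$$E[w^{(1)}f(\theta^{(1)})]=Z\,(f,\pi)$$
for all bounded $f$ and some constant $Z\in(0,\infty)$. The weights are *exact* if $w^{(i)}=g(\theta^{(i)})$ for a function $g$. The definition also covers unbiased estimates of the weights, and samples from a stationary ergodic Markov chain. A sampler has *order* $p$ if $w^{(1)}\in L^p$. Every sampler has order 1, and those of [1] are i.i.d., exact and of order $\infty$.

Sort the first $M$ weights as $W^M=(w^{(i_1)},\dots,w^{(i_M)})\in D_M$, breaking ties by increasing index. A *transformation* $\varphi$ is a sequence of maps $\varphi^M:D_M\to[0,\infty)^M$. It yields the approximation
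$$(f,\bar\pi^M)=\frac{M^{-1}\sum_{j}\varphi_j^M(W^M)f(\theta^{(i_j)})}{\|\varphi^M(W^M)\|_1},\tag{1}$$
which we set to zero if the denominator vanishes. We call $\varphi$ *$p$-convergent* if
$$(f,\bar\pi^M)\to(f,\pi)\tag{2}$$
almost surely (a.s.) for every target, every sampler of order $p$ and every bounded $f$. Our aim is to decide this property from the maps $\varphi^M$ alone.

## 4 Transformations of the importance weights

### 4.1 The clipping class

A transformation is of the *clipping class* if $m/M\to0$ and

- $\varphi_j^M(v)=v_j$ for $j>m$;
- for each $t<\infty$, the values $\varphi_j^M(v)$ are bounded uniformly over $M$, $j$ and all $v$ with $v_1\le t$.

These are the requirements of [1], which only constrain the treatment of bounded weights. No continuity or monotonicity is assumed. We call $\varphi$ *local* if $\varphi^M_1,\dots,\varphi^M_m$ depend only on $v_1,\dots,v_{m+1}$. Hard clipping, replacement of the largest weights by their mean or median, and Pareto smoothing are all local.

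### 4.2 Subadditive transformations

A transformation is *subadditive* if $\varphi^M$ maps $D_M$ into $D_M$, $\varphi^M(0)=0$, $\|\varphi^M(\mathbf 1)\|_1=1$ and
$$v\le v'+v''\quad\Longrightarrow\quad\varphi^M(v)\le\varphi^M(v')+\varphi^M(v'')\tag{3}$$
for $v,v',v''\in D_M$. The condition at $\mathbf 1$ is only a normalization, since constant factors cancel in (1). Taking $v''=0$ shows that $\varphi^M$ is nondecreasing.

Up to normalization, this family contains every nonzero linear map given by a nonnegative matrix that preserves $D_M$. It also contains the entrywise application of any nonzero concave nondecreasing function that vanishes at 0. It is closed under sums, maxima and composition.

## 5 Convergence of nonlinear importance sampling

### 5.1 Definitions and basic assumptions

For $p<\infty$, a *$p$-spike* is a sequence $v^M\in D_M$, indexed by an infinite set of values of $M$, such that
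$$v^M_{m+1}\to\infty\qquad\text{and}\qquad\frac1M\sum_{j\le m+1}(v^M_j)^p\to0 .$$
By convention there are no $\infty$-spikes. The conditions for the clipping class are:

- **(A$_p$)** Along every $p$-spike, $M^{-1}\sum_{j\le m}\varphi^M_j(v^M)\to0$.
- **(B$_p$)** Along every $p$-spike, $\limsup_M\max_{j\le m}\varphi^M_j(v^M)/v^M_j<\infty$.

Note that (B$_p$) implies (A$_p$). The conditions for subadditive transformations are:

- **(F)** $\|\varphi^M(e^M(a,s))-e^M(a,s)\|_1\to0$ for all $a>0$ and $s\in(0,1]$.
- **(N$_p$)** If $y^M\in D_M$ and $\|y^M\|_p\to0$, then $\|\varphi^M(y^M)\|_1\to0$.

We begin with two consequences of the ergodic theorem.

**Lemma 1.** *Consider any sampler.*

*(a) Let $\psi_i=\psi(\theta^{(i)},w^{(i)})\ge0$ be integrable. The sum of the $o(M)$ largest among $\psi_1,\dots,\psi_M$ is $o(M)$ a.s.*

*(b) If $\|\varphi^M(W^M)-W^M\|_1\to0$ a.s., then (2) holds a.s. for bounded $f$. If, in addition, $\varphi^M(W^M)\le CW^M$ for all large $M$, with $C$ a.s. finite, then (2) holds a.s. for every $\pi$-integrable $f$.*

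**Proof.** The sum in (a) is at most $t\,o(M)+\sum_{i\le M}(\psi_i-t)_+$. Divide by $M$, apply the ergodic theorem and let $t\to\infty$ through the integers.

For (b), the numerator and denominator of (1) with untransformed weights tend a.s. to $Z(f,\pi)$ and $Z$. For bounded $f$, the transformation changes both by $o(1)$. For integrable $f$, it changes the numerator by at most
$$t\,\|\varphi^M(W^M)-W^M\|_1+\frac{1+C}{M}\sum_{i\le M}w^{(i)}|f(\theta^{(i)})|\,1\{|f(\theta^{(i)})|>t\}.$$
This vanishes as $M\to\infty$ and then $t\to\infty$. ∎

### 5.2 Asymptotic convergence in the clipping class

To prove necessity we must turn a bad deterministic sequence into a single sampler that does not depend on $M$. The next lemma reproduces a spike exactly.

**Lemma 2.** *Let $v^M$ be a $p$-spike. There are a sampler of order $p$ on $[0,1)$, with uniform marginals and exact weight function $g$, a subsequence $M_n$ and disjoint sets $F_{n,j}$, $j\le m(M_n)+1$, with the following properties.*

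1. *$|F_{n,j}|\le1/M_n$, $g=v_j^{M_n}>1$ on $F_{n,j}$, and $|\{g=1\}|\ge1/2$.*
2. *A.s., for all large $n$, the sample of size $M_n$ satisfies $\theta^{(i_j)}\in F_{n,j}$ for all $j\le m(M_n)+1$.*

The proof is in Appendix A. With independent samples we can still dominate a prescribed sequence.

**Lemma 3.** *Let $\epsilon>0$, and let $y^M\in D_M$ satisfy $\|y^M\|_p\to0$ along an infinite set of values of $M$. There is a positive, strictly decreasing $g$ on $(0,1)$ with $\|g\|_{L^p}\le\epsilon$ such that, for i.i.d. uniform samples weighted by $g$,*
$$\mathbb P\{W^M\ge y^M\}\ge1/2$$
*for infinitely many $M$ in that set.*

The proof is in Appendix B. We can now state the first main result.

**Theorem 1.** *Let $\varphi$ be of the clipping class and $p\in[1,\infty]$.*

*(i) If (A$_p$) holds, then $\varphi$ is $p$-convergent. If (B$_p$) holds, then (2) holds a.s. for every sampler of order $p$ and every $\pi$-integrable $f$.*

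*(ii) For local $\varphi$, both conditions are necessary. If (A$_p$) fails, then (2) fails even in probability for some exact sampler of order $p$ and some bounded $f$. If (B$_p$) fails, the same is true for some $\pi$-integrable $f$.*

*(iii) If $\varphi$ is local and $\sum_{j\le m}\varphi_j^M(v)$ is nondecreasing in $v$, the sampler that shows the necessity of (A$_p$) can be taken i.i.d.*

**Proof.** (i) Suppose first that $w^{(1)}$ is not essentially bounded, so $p<\infty$. Every level is exceeded by a positive limiting fraction of the weights, hence $W^M_{m+1}\to\infty$ a.s. By Lemma 1(a) with $\psi=w^p$, the sequence $W^M$ is a.s. a $p$-spike.

Suppose next that $w^{(1)}$ is bounded. Then so are the transformed weights, while $W_m^M$ is eventually bounded away from zero. So the conclusions of (A$_p$) and (B$_p$) hold along $W^M$ automatically.

In both cases, (A$_p$) and Lemma 1(a) give
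$$\|\varphi^M(W^M)-W^M\|_1\le\frac1M\sum_{j\le m}\big(\varphi_j^M(W^M)+W_j^M\big)\to0\quad\text{a.s.}\tag{4}$$
Condition (B$_p$) supplies the further hypothesis of Lemma 1(b), and (i) follows.

(ii) If (A$_p$) fails, there are $\eta>0$ and a $p$-spike along which $M^{-1}\sum_{j\le m}\varphi^M_j(v^M)\ge\eta$. Take the sampler of Lemma 2 and $f=1\{g=1\}$. For large $n$ the transformation does not affect the numerator of (1) at $M=M_n$, which therefore tends to $Z(f,\pi)>0$. By locality and Lemma 1(a), the denominator is at least $Z+\eta-o(1)$. Hence, a.s.,
$$(f,\bar\pi^{M_n})\le\frac{Z}{Z+\eta}(f,\pi)+o(1),\tag{5}$$
which excludes convergence in probability.

If (B$_p$) fails, we may now assume that (A$_p$) holds. Choose a spike whose $n$-th term has a ratio $\varphi_j^M(v^M)/v_j^M\ge4^n$ for some $j\le m$. This property passes to subsequences. Apply Lemma 2, and let $j_n$ be such an index for $M_n$. Put $f=2^{-n}M_n/v^{M_n}_{j_n}$ on $F_{n,j_n}$ for $n\ge1$, and $f=0$ elsewhere. Then $\int fg\le\sum_n2^{-n}$, so $f$ is $\pi$-integrable. At $M=M_n$ the numerator of (1) is eventually at least $2^n$, while the denominator tends to $Z$ by (4). Thus $(f,\bar\pi^{M_n})\to\infty$ a.s.

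(iii) Take the first spike used in (ii) and set its entries beyond $m+1$ to zero. This gives vectors $y^M$ with $\|y^M\|_p\to0$ and the same $m$ leading transformed entries. Use the sampler of Lemma 3 and $f=1_{(1/2,1)}$. The $m$ largest weights eventually belong to samples below $1/2$. By monotonicity, the bound (5) holds on the event $\{W^M\ge y^M\}$, which has probability at least $1/2$ for infinitely many $M$. ∎

For $p=\infty$ both conditions are vacuous. Part (i) then gives Theorem 1 of [1], extended to integrable $f$, dependent samples and random weights.

### 5.3 Asymptotic convergence of subadditive transformations

Call a sequence $v^M\in D_M$ *uniformly $p$-integrable* if
$$\lim_{t\to\infty}\limsup_M\|(v^M-t\mathbf 1)_+\|_p=0 .$$
The behavior of $\varphi$ on all such sequences is determined by its behavior on flat vectors and near zero.

**Lemma 4.** *If $\varphi$ is subadditive and satisfies (F) and (N$_p$), then $\|\varphi^M(v^M)-v^M\|_1\to0$ for every uniformly $p$-integrable sequence.*

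The proof is in Appendix C. The converse is more delicate, because (2) only constrains the transformed weights up to a random factor.

**Lemma 5.** *Let $\varphi$ be subadditive. If (2) holds in probability for all bounded $f$ and all exact i.i.d. samplers of order $p$, then (F) and (N$_p$) hold.*

The proof is in Appendix D. Together, the two lemmas give the second main result.

**Theorem 2.** *For a subadditive transformation and $p\in[1,\infty]$, the following are equivalent.*

*(a) $\varphi$ is $p$-convergent.*

*(b) (2) holds in probability for all bounded $f$ and all exact i.i.d. samplers of order $p$.*

*(c) (F) and (N$_p$) hold.*

*(d) $\|\varphi^M(v^M)-v^M\|_1\to0$ for every uniformly $p$-integrable sequence.*

**Proof.** Clearly (a) implies (b). Lemma 5 leads from (b) to (c), and Lemma 4 from (c) to (d). For a sampler of order $p$, the ergodic theorem shows that $W^M$ is a.s. uniformly $p$-integrable. So (d) implies (a) by Lemma 1(b). ∎

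If the maps are also positively homogeneous, (N$_p$) says that $\|\varphi^M(y)\|_1\le C\|y\|_p$ on $D_M$ for some $C$ and all large $M$.

## 6 Example 1: tempering and clipping

### 6.1 Tempering and soft clipping

Let $\varphi^M_j(v)=\psi_M(v_j)$, where $\psi_M$ is concave and nondecreasing, $\psi_M(0)=0$ and $\psi_M(1)=1$. Condition (F) says that $\psi_M(a)\to a$ for every $a>0$. It implies (N$_1$), because $\|\varphi^M(y)\|_1\le\psi_M(\|y\|_1)$ by Jensen's inequality.

Hence, for every $p$, tempering with exponents $\gamma_M\in(0,1]$ is $p$-convergent exactly when $\gamma_M\to1$. The soft clipping of [1], which is proportional to $\tanh(a/\beta_M)$, is $p$-convergent exactly when $\beta_M\to\infty$.

### 6.2 The number of clipped weights

**Corollary 1.** *Let $1\le r\le m<M$ depend on $M$, and suppose that*
$$m=o(M)\qquad\text{and}\qquad m=O\big(r^{1/p}M^{1-1/p}\big).\tag{6}$$
*Then every transformation that replaces $v_1,\dots,v_m$ by values in $[0,v_r]$ and keeps the other entries is $p$-convergent. If (6) fails, the transformation that replaces them all by $v_r$ violates (2), even in probability, for an exact i.i.d. sampler of order $p$ and a bounded $f$.*

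**Proof.** Let $\rho_M=m/(r^{1/p}M^{1-1/p})$. For $p<\infty$,
$$\frac{m\,v_r}{M}\le\rho_M\Big(\frac1M\sum_{j\le r}v_j^p\Big)^{1/p}.$$
So (6) gives (A$_p$), and Theorem 1 applies.

Replacement by $v_r$ is linear on $D_M$ and subadditive. If $m\ge2sM$ infinitely often for some $s>0$, then for those $M$ the image of $e^M(1,s)$ is either $0$ or has $m$ ones, and (F) fails. If $\rho_M$ is unbounded, let $y^M$ have $r$ entries equal to $M/m$, followed by zeros. Then $\|y^M\|_p=1/\rho_M$ and $\|\varphi^M(y^M)\|_1=1$, so (N$_p$) fails. Theorem 2 completes the proof. ∎

For hard clipping, $r=m$, the condition $M_T/M\to0$ of [1] is thus necessary and sufficient for every $p$. If the new values are only known not to exceed the largest weight, it must be strengthened to $M_T=O(M^{1-1/p})$ when $p<\infty$.

The two conditions of Theorem 1 are different. Replacing the $m\ge2$ largest weights by their mean satisfies (A$_1$), since their sum is preserved. It violates (B$_p$) for every $p<\infty$: take $v_j=t^2$ for $j<m$ and $v_j=t$ otherwise, with $t\to\infty$ so slowly that $mt^{2p}/M\to0$.

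## 7 Example 2: Pareto smoothing

### 7.1 Problem setup

Pareto smoothed IS [7] replaces the largest weights by quantiles of a generalized Pareto distribution, fitted by the method of Zhang and Stephens [13]. We use the constants of the R package `loo`, and take $M\ge25$.

Let $m=\lceil\min(M/5,3\sqrt M)\rceil$, $u=v_{m+1}$ and $x_j=v_j-u$ for $j\le m$. Let $x_*$ be the $\lfloor m/4+1/2\rfloor$-th smallest of the $x_j$. If $x_*=0$, leave the weights unchanged. Otherwise, with $J=30+\lfloor\sqrt m\rfloor$, define
$$b_l=-\frac1{x_1}+\frac{\sqrt{J/(l-1/2)}-1}{3x_*},\qquad l=1,\dots,J,$$
$$k(b)=\frac1m\sum_{j\le m}\log(1+bx_j),\qquad\sigma(b)=\frac{k(b)}b,\qquad\ell(b)=-\log\sigma(b)-k(b)-1 .$$
Let $\hat b$ be the average of the $b_l$ with weights proportional to $e^{m\ell(b_l)}$, and let $\hat k=(mk(\hat b)+5)/(m+10)$. For $j\le m$ and $s_j=(j-1/2)/m$, set
$$\varphi_j^M(v)=\min\Big\{v_1,\;u+\sigma(\hat b)\,\frac{s_j^{-\hat k}-1}{\hat k}\Big\}.\tag{7}$$
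Values at $b=0$ or $\hat k=0$ are defined by continuity.

### 7.2 The critical moment

Corollary 1 gives convergence for $p\ge2$. The following lemma shows that the Pareto fit does not lower this threshold.

**Lemma 6.** *For each $\xi\in(1/2,1)$ there is an exact i.i.d. sampler with a continuous weight distribution and $\mathbb P\{w^{(1)}>t\}\sim t^{-1/\xi}$, and a set $A$ with $\pi(A)>0$, such that (7) gives $\bar\pi^M(A)\to0$ a.s. along $M=16^n$.*

The proof is in Appendix E.

**Corollary 2.** *Pareto smoothing is $p$-convergent if, and only if, $p\ge2$.*

**Proof.** For $p\ge2$, use Corollary 1 with $r=1$. For $p<2$, use Lemma 6 with $1/2<\xi<1/p$. ∎

The failure is caused by fitting the parameters to the sample. In the example $\hat k\to\infty$, so the diagnostic recommended in [7] would issue a warning. Theorem 1 also suggests a repair. If the smoothed weights are scaled down whenever necessary, so that their sum is at most twice that of the weights they replace, then (A$_1$) holds and the method converges for every sampler.

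## 8 Conclusion

We have replaced the boundedness assumption of [1] by conditions that are necessary and sufficient at every moment order, for local transformations of the clipping class and for subadditive transformations. They determine how many weights may be modified, and which moment Pareto smoothing requires.

As in [1], the analysis concerns one sampling stage. We have not studied error rates. The necessity of (B$_p$), and that of (A$_p$) for maps that are not monotone, is proved with dependent samples, and we do not claim it for i.i.d. samplers alone.

## Appendix A. Proof of Lemma 2

Let $T\theta=\theta+\sqrt2\bmod1$, let $\theta^{(1)}$ be uniform on $[0,1)$, and put $\theta^{(i)}=T^{i-1}\theta^{(1)}$. This sequence is stationary and ergodic. Since $T$ is invertible, aperiodic and measure preserving, Rokhlin's lemma [12] applies: for all $H\ge1$ and $\epsilon>0$ there is a set $B$ such that $B,TB,\dots,T^{H-1}B$ are disjoint and have total measure at least $1-\epsilon$.

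Put $M_0=1$ and $\epsilon_n=2^{-n-1}/M_{n-1}$, and write $m_n=m(M_n)$. Inductively choose $M_n>M_{n-1}$ so that $v^{M_n}_{m_n+1}$ exceeds 1 and all entries of the vectors chosen earlier, and so that
$$\frac1{M_n}\sum_{j\le m_n+1}(v_j^{M_n})^p\le\epsilon_n .$$
In particular, $(m_n+1)/M_n\le\epsilon_n$.

Take an integer $L_n\ge1/\epsilon_n$ and a Rokhlin set $B_n$ for $H=L_nM_n$ and $\epsilon=\epsilon_n$. For $j\le m_n+1$ define
$$E_{n,j}=\bigcup_{l=0}^{L_n-1}T^{lM_n+j-1}B_n,\qquad E_n=\bigcup_jE_{n,j},\qquad F_{n,j}=E_{n,j}\setminus\bigcup_{n'>n}E_{n'} .$$
The sets $F_{n,j}$ are disjoint, $|E_{n,j}|\le1/M_n$ and $|E_n|\le\epsilon_n$. Let $g=v_j^{M_n}$ on $F_{n,j}$ and $g=1$ elsewhere, and let $\pi$ have density proportional to $g$. Since $\sum_n\epsilon_n\le1/2$, we have $\int g^p\le3/2$, and property 1 holds.

With probability at least $(1-\epsilon_n)^3$, the point $\theta^{(1)}$ lies in a level $T^hB_n$ with $h<(L_n-1)M_n$ and $(h\bmod M_n)\ge m_n+1$. The first $M_n$ samples then visit $E_{n,1},\dots,E_{n,m_n+1}$ exactly once each, in this order. The probability that one of these $M_n$ samples lies in $\bigcup_{n'>n}E_{n'}$ is at most $M_n\sum_{n'>n}\epsilon_{n'}\le2^{-n-1}$.

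Outside these two exceptional events, the $m_n+1$ visits fall in the sets $F_{n,j}$, and every other sample has weight smaller than $v^{M_n}_{m_n+1}$. As ties are broken by index, $\theta^{(i_j)}\in F_{n,j}$. The exceptional probabilities are summable, so the Borel–Cantelli lemma gives property 2. ∎

## Appendix B. Proof of Lemma 3

Choose increasing $M_n$ with $\|y^{M_n}\|_p\le2^{-n}\epsilon/32$. Using step functions, put
$$g(\theta)=\frac\epsilon2(1-\theta)+\sum_{n\ge1}y^{M_n}(\theta/16).$$
Then $\|g\|_{L^p}\le\epsilon/2+16\sum_n\|y^{M_n}\|_p\le\epsilon$. Being monotone and integrable, $g$ is finite on $(0,1)$. It is also positive and strictly decreasing.

Let $\theta_{(1)}<\dots<\theta_{(M)}$ be the ordered sample. If $16j<M$, the number of samples below $16j/M$ is binomial with mean $16j$, so Chernoff's bound gives $\mathbb P\{\theta_{(j)}>16j/M\}\le e^{-2j}$. If $16j\ge M$, this probability is zero. Since $\sum_{j\ge1}e^{-2j}<1/2$, with probability at least $1/2$ we have $\theta_{(j)}\le16j/M$ for all $j$. On this event, for $M=M_n$,
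$$W_j^M=g(\theta_{(j)})\ge y^M(\theta_{(j)}/16)\ge y^M(j/M)=y^M_j .\qquad∎$$

## Appendix C. Proof of Lemma 4

We omit the superscript $M$. Fix $t>0$ and an integer $N$, and put $y=(v-t\mathbf 1)_+$. Split the indices into $N$ consecutive blocks ending at $\lfloor lM/N\rfloor$, $l=1,\dots,N$.

On each block, let $v^-$ equal the smallest entry of $v-y$ there, rounded down to a multiple of $t/N$. Let $v^+$ equal the largest such entry, rounded up. Both vectors lie in $D_M$. The oscillations of $v-y$ on the blocks add up to at most $t$, so
$$v^-\le v\le v^++y,\qquad\|v^+-v^-\|_1\le\frac{3t}N+\frac tM .$$

Consider the $N^2$ flat vectors $e(kt/N,l/N)$ with $1\le k,l\le N$, and let $d$ be the sum of $|\varphi(e)-e|$ over them. By (F), $\|d\|_1\to0$. The vector $v^-$ is zero or a maximum of such flat vectors, and $v^+$ is a sum of at most $N$ of them. Monotonicity and (3) give
$$v^--d\le\varphi(v)\le v^++Nd+\varphi(y).$$
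Therefore
$$\limsup_M\|\varphi(v)-v\|_1\le\frac{3t}N+\limsup_M\big(\|y\|_1+\|\varphi(y)\|_1\big).\tag{8}$$

By (N$_p$), for each $\epsilon>0$ there are $\delta>0$ and $M_0$ such that $\|\varphi^M(z)\|_1\le\epsilon$ whenever $M\ge M_0$, $z\in D_M$ and $\|z\|_p\le\delta$. Indeed, otherwise a diagonal sequence, completed with zero vectors, would violate (N$_p$). By uniform $p$-integrability, the right side of (8) therefore vanishes as $N\to\infty$ and then $t\to\infty$. ∎

## Appendix D. Proof of Lemma 5

Let $\mathcal G$ be the set of $g\in L^p(0,1)$ that are positive and strictly decreasing on an interval $(0,s_g)$, with $0<s_g\le1$, and vanish elsewhere. We use one i.i.d. uniform sample for all $g\in\mathcal G$. Let $W_g$ be the sorted weight vector, let $\Phi_g$ be the step function of $\varphi^M(W_g)$, and put
$$c_g=\int\Phi_g\Big/\int g .$$
By (2) with $f=1$, we have $c_g>0$ with probability tending to one.

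**Step 1: convergence up to the factor $c_g$.** Put $G_M(t)=\int_0^t\Phi_g/\int\Phi_g$ and $G(t)=\int_0^tg/\int g$. For $t<s_g$, the $N_t$ samples in $(0,t]$ are those with the largest weights. So (2) gives $G_M(N_t/M)\to G(t)$ in probability.

Now $N_t/M\to t$, the function $G_M$ is nondecreasing and at most 1, and $G$ is continuous with $G(s_g)=1$. It follows that $G_M(t)\to G(t)$ in probability for every $t\in[0,1]$. Every subsequence has a further one along which this holds a.s. for all rational $t$. The functions $G_M$ are concave, so their derivatives then converge almost everywhere to $G'$. By Scheffé's lemma,
$$\|\Phi_g/c_g-g\|_{L^1}=o_P(1).\tag{9}$$

**Step 2: comparison of the factors.** Let $g,h\in\mathcal G$ with $s_h<s_g$. Then $g+h\in\mathcal G$ and $W_{g+h}=W_g+W_h$. By (3),
$$\max(\Phi_g,\Phi_h)\le\Phi_{g+h}\le\Phi_g+\Phi_h .$$
Integrating the first inequality shows that $c_g/c_{g+h}$ and $c_h/c_{g+h}$ are bounded. Consider a subsequence along which (9) holds a.s. for $g$, $h$ and $g+h$. Every limit point $(\alpha,\beta)$ of the two ratios satisfies
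$$\max(\alpha g,\beta h)\le g+h\le\alpha g+\beta h\quad\text{almost everywhere.}$$
On $(s_h,s_g)$ this forces $\alpha=1$. On $(0,s_h)$ it then gives $1\le\beta\le1+g/h$. Consequently,
$$1-o_P(1)\le\frac{c_h}{c_g}\le1+\operatorname*{ess\,inf}_{(0,s_h)}\frac gh+o_P(1).\tag{10}$$

**Step 3: identification of the factors.** Take $h(\theta)=k(1-k\theta)_+$ with $k$ large. For bounded $g$, the infimum in (10) is at most $\|g\|_{L^\infty}/k$. As $k$ is arbitrary, $c_g/c_{\tilde g}\to1$ in probability for all bounded $g,\tilde g\in\mathcal G$.

For $g_1=1-\epsilon\theta$ and $g_2=1+\epsilon(1-\theta)$, with $0<\epsilon<1$, we have $W_{g_1}\le\mathbf 1\le W_{g_2}$. Hence
$$(1-\epsilon/2)\,c_{g_1}\le\|\varphi^M(\mathbf 1)\|_1=1\le(1+\epsilon/2)\,c_{g_2}.$$
Since $\epsilon$ is arbitrary, the first assertion below follows. The second follows from it and the left inequality in (10), with $h$ bounded:
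$$c_g=1+o_P(1)\ \text{ for bounded }g\in\mathcal G,\qquad c_g\le1+o_P(1)\ \text{ for all }g\in\mathcal G.\tag{11}$$

**Step 4: condition (F).** Fix $a$, $s$ and $\epsilon$. Choose bounded $g_-,g_+\in\mathcal G$ within $\epsilon$ of $a1_{(0,s)}$ in $L^1$, such that $g_-\le a$, $s_{g_-}<s$, and $g_+\ge a$ on $(0,\min(s',1))$ for some $s'>s$. With probability tending to one, $W_{g_-}\le e^M(a,s)\le W_{g_+}$. The step function of $\varphi^M(e^M(a,s))$ then lies between $\Phi_{g_-}$ and $\Phi_{g_+}$. By (9) and (11), the deterministic quantity in (F) has upper limit at most $2\epsilon$.

**Step 5: condition (N$_p$).** Suppose that $\|y^M\|_p\to0$ and $\|\varphi^M(y^M)\|_1\ge\eta>0$ along a subsequence. Lemma 3 gives $g\in\mathcal G$ with $\int g\le\eta/2$ and $\mathbb P\{W_g\ge y^M\}\ge1/2$ for infinitely many such $M$. On this event $\int\Phi_g\ge\eta$, so $c_g\ge2$. This contradicts (11). ∎

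## Appendix E. Proof of Lemma 6

For $n\ge4$ put $M_n=16^n$, so that $m_n=3\cdot4^n$. Let $a_n=m_n/M_n$ and $\delta_n=n^{-1/2}$. The intervals $I_n=[(1-\delta_n)a_n,(1+\delta_n)a_n]$ are disjoint. On $(0,1)$ define
$$g(\theta)=a_n^{-\xi}(\theta/a_n)^{-\xi/m_n}\ \text{ on }I_n,\qquad g(\theta)=\theta^{-\xi}\ \text{ elsewhere.}$$
This function is strictly decreasing, and $\theta^\xi g(\theta)\to1$ as $\theta\to0$. With i.i.d. uniform samples, the weights therefore have a continuous distribution and the stated tail. We drop the index $n$. All statements below hold a.s. for large $n$.

**The sample.** For $c\le2$, let $N(c)$ count the samples below $ca$. Chebyshev's inequality gives $\mathbb P\{|N(c)-cm|>\delta m/2\}\le8/(\delta^2m)$, which is summable in $n$. Apply the Borel–Cantelli lemma with $c=1\pm\delta$ and with each rational $c\in(0,1)$. The $(m+1)$-th smallest sample then lies in $I_n$, and so do at least $\delta m/2$ of the $m$ smallest.

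The map (7) commutes with scaling, so we may measure the excesses in units of $u\sim a^{-\xi}$. In these units, at least $\delta m/2$ of the $x_j$ are at most $3^{1/m}-1\le2/m$, and $x_*\to(4/3)^\xi-1>0$.

The smallest sample lies in $[1/(n^2M),n/M]$ except with probability at most $n^{-2}+e^{-n}$. Hence $W_1^M=M^{\xi+o(1)}$ and $x_1=m^{\xi+o(1)}$. Finally,
$$k(1)\le o(1)+\frac\xi m\sum_{i\le M}\big(\log(a/\theta^{(i)})\big)_+\le2 .$$
The last bound follows from Chebyshev and Borel–Cantelli, since the sum has mean $m$ and variance at most $2m$.

**The fit.** We have $\sqrt{J/(J-1/2)}-1\ge1/(4J)$, and $x_1/J\to\infty$ because $\xi>1/2$. So all the $b_l$ are positive. The largest is $b_1=m^{1/4+o(1)}$.

Use $\log(1+b_1x_j)\le2b_1/m$ for the small excesses, and $\log(1+b_1x_j)\le\log b_1+\log(1+x_j)$ for the others. This gives $k(b_1)\le(1-\delta/2)\log b_1+3$. Since $\log b_1$ is of order $n$,
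$$\ell(b_1)\ge\frac\delta2\log b_1-\log(\log b_1+3)-4\to\infty .$$

At least $3m/4$ excesses are $x_*$ or more, so
$$k(b)\ge\tfrac34\log(1+bx_*)\qquad\text{for }b>0.\tag{12}$$
Fix $B>0$. Since $\sigma$ is decreasing and $k\ge0$ on $(0,B]$, we have $\ell\le-\log\sigma(B)$ there, and this is bounded above by (12). The grid points in $(0,B]$ therefore receive total weight at most $Je^{-m}\to0$. As $B$ is arbitrary, $\hat b\to\infty$. By (12) again, $k(\hat b)\ge\hat k\ge\frac12\log\hat b\to\infty$.

**The smoothed weights.** It follows that
$$\sigma(\hat b)\,\frac{s_j^{-\hat k}-1}{\hat k}\ge\frac{s_j^{-\hat k}-1}{\hat b}\ge(e^2s_j)^{-\hat k}-1 .$$
Let $\eta=\xi-1/2$. For $j\le m^{1-\eta}$ the right side is at least $m^{\eta\hat k/2}-1>x_1$, so (7) raises the $j$-th weight to $W_1^M$. In the original units,
$$\|\varphi^M(W^M)\|_1\ge\lfloor m^{1-\eta}\rfloor\,W_1^M/M=M^{\eta/2+o(1)}\to\infty .$$
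The samples in $A=(1/2,1)$ keep their weights, which are at most 2. Hence $\bar\pi^M(A)\to0$. ∎
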